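# Counting the Derivatives of Metric Projectors over Polyhedral Cones: A 4/3-Power Bound for Flags in Terms of Faces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The limiting Jacobians of the metric projector over a polyhedral cone correspond to the faces of the cone, and its directional derivatives and subdifferentials correspond to chains of faces. We prove that a pointed, full-dimensional polyhedral cone in $\Re^n$, $n\ge3$, with $M$ faces of dimension $\lfloor n/2\rfloor$ has at most $(2e)^{n^2/3}M^{4/3}$ complete flags. In particular, in every fixed dimension a convex polytope with $N$ faces has $O(N^{4/3})$ complete flags. Bárány asked whether $O(N)$ holds; this question is not settled here. As a consequence, in fixed dimension a projector over such a cone with $N$ linear pieces has only $O(N^{4/3})$ distinct directional derivatives, B-subdifferentials and Clarke generalized Jacobians.

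**Key words:** *metric projector, B-subdifferential, polyhedral cone, flag, entropy*

**Mathematics Subject Classification:** *52B05, 49J52, 90C25*

## 1 Introduction

Sensitivity analysis and semismooth Newton methods for conic problems require the generalized derivatives of the metric projector $\Pi_{\mathcal K}$ over the constraint cone $\mathcal K$. Extending work of Ding, Sun and Toh [5], Liu, Han, Wang and Chen [11] tabulated these derivatives for the epigraphs of the weighted $\ell_1$ and $\ell_\infty$ norms. Their table is indexed by partitions of the coordinates. Such explicit descriptions are rarely available for other polyhedral sets, see [10].

This paper asks how large the corresponding table can be for an arbitrary polyhedral cone. The linear pieces of $\Pi_{\mathcal K}$ correspond to the faces of $\mathcal K$, and the entries of the table correspond to chains of faces. A general fan in $\Re^n$ with $N$ maximal cones can have on the order of $N^{\lfloor n/2\rfloor}$ cones. We show that the linear pieces of a projector fit together far more economically.

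The underlying problem is an old one in polytope theory. Bárány asked whether every convex $d$-polytope with $N$ faces has at most $c(d)N$ complete flags, see [6, 9]. This is clear for simple and for simplicial polytopes, and it follows from Euler's formula when $d\le4$. The recent preprint [6] proves a weakened form of the bound. From it, [6] deduces that centrally symmetric $d$-polytopes have at least $(3\sqrt3\pi)^{d/4}$ faces, a step towards Kalai's $3^d$ conjecture [8]. That deduction corresponds to a bound of degree four in $N$.

There is a natural barrier at degree two. For fixed $n$ and large $q$, the lattice of subspaces of $\mathbb F_q^n$ has on the order of $q^{\lfloor n^2/4\rfloor}$ elements and $q^{n(n-1)/2}$ flags. Hence an argument that uses only that face lattices are graded and relatively complemented cannot give a dimension-independent exponent below $2$.

We obtain three results. First, every convex $d$-polytope $P$ with $d\ge2$ satisfies
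$$\#\{\text{complete flags of }P\}\ \le\ (2e)^{(d+1)^2/3}\,f_{\lfloor (d-1)/2\rfloor}(P)^{4/3}, \tag{1.1}$$
where $f_j(P)$ is the number of $j$-dimensional faces. We know of no earlier bound with a dimension-independent exponent below $2$, even for the number of incident pairs of faces. Second, (1.1) belongs to a family of inequalities, one for each face dimension. For even $d$, the first member is the asymptotic form of the upper bound theorem [12], and the entropy inequalities behind the family have optimal coefficients. Third, we bound the size of the table of derivatives of $\Pi_{\mathcal K}$.

The main step is an entropy inequality between the vertex and the facet of a random flag. It combines two known ideas. One is Seidel's observation [14] that a vertex can be recovered from part of its facets by linear optimization. The other is the existence of random bases with prescribed marginals and large entropy [1, 2]. The latter plays the role that random sampling plays in the method of Clarkson and Shor [3].

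Section 2 collects preliminary facts, and Section 3 proves the entropy inequality. Section 4 contains the bounds on flags and on derivatives. Section 5 discusses what remains open.

**Notation.** Logarithms are natural, $0\log(1/0):=0$, and $\kappa:=\log(2e)$. We write $H(X)$ and $H(X\mid Y)$ for Shannon entropy and conditional entropy. The indicator vector of a set $B$ is $\mathbf 1_B$. The polar of $\mathcal K$ is $\mathcal K^\circ$, and $P_F$ is the orthogonal projector onto $\operatorname{span}F$.

## 2 Preliminaries

A polyhedral cone $\mathcal K\subset\Re^n$ is *proper* if it is pointed and full-dimensional. Equivalently, it is the cone over an $(n-1)$-polytope. The epigraph of any polyhedral norm is proper. A *flag* of $\mathcal K$ is a chain of faces
$$\{0\}=F_0\subset F_1\subset\dots\subset F_n=\mathcal K,\qquad \dim F_i=i.$$
Let $\Phi(\mathcal K)$ be the number of flags and $f_k(\mathcal K)$ the number of $k$-dimensional faces. Flags of polytopes are defined in the same way.

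We use the following standard facts [15].

- Every chain of faces extends to a flag.
- If $F\subsetneq G$ are faces, the faces between them form the face lattice of a polytope of dimension $\dim G-\dim F-1$. In particular, if $\dim G-\dim F=2$, exactly two faces lie strictly between $F$ and $G$.
- Polarity reverses the face lattice.

We also use the chain rule and subadditivity of entropy, and the fact that conditioning does not increase entropy [4].

The B-subdifferential $\partial_B\Pi_{\mathcal K}(z)$ is the set of limits of Jacobians of $\Pi_{\mathcal K}$ at points of differentiability tending to $z$. Its convex hull is Clarke's generalized Jacobian $\partial\Pi_{\mathcal K}(z)$. The directional derivative is given by the following result of Haraux [7], see also [11, Proposition 2.2].

**Proposition 2.1.** Let $\mathcal K$ be a polyhedral cone and $x=\Pi_{\mathcal K}(z)$. Then $\Pi_{\mathcal K}'(z;\cdot)$ is the metric projector over the critical cone $T_{\mathcal K}(x)\cap(z-x)^\perp$.

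The next proposition is a special case of an entropy bound for matroids due to Anari, Oveis Gharan and Vinzant [1]. We include a short proof based on the scaling argument of Barthe [2].

**Proposition 2.2.** Let $a_1,\dots,a_m$ span $\Re^d$, and let $\mathcal B$ be the family of index sets of bases among them. For every $p\in\operatorname{conv}\{\mathbf 1_B:B\in\mathcal B\}$ there is a random $B\in\mathcal B$ such that
$$\Pr(i\in B)=p_i\quad(1\le i\le m),\qquad H(B)\ge\sum_{i=1}^m p_i\log\frac1{p_i}.$$

*Proof.* For $t\in\Re^m$, put
$$S(t):=\sum_ie^{t_i}a_ia_i^T,\qquad u_i:=e^{t_i/2}S(t)^{-1/2}a_i .$$
By the Cauchy–Binet formula,
$$\det S(t)=\sum_{B\in\mathcal B}\det(a_i:i\in B)^2\,e^{\langle t,\mathbf 1_B\rangle}.$$
Thus $\pi_t(B):=\det(u_i:i\in B)^2$ is a probability distribution on $\mathcal B$. Its $i$-th marginal is $\partial_i\log\det S(t)=\|u_i\|^2$.

Since $\langle t,p\rangle\le\max_B\langle t,\mathbf 1_B\rangle$, the smooth function $\log\det S(t)-\langle t,p\rangle$ is bounded below. Hence its gradient tends to zero along some sequence. Along a subsequence, $\pi_t$ converges to a distribution $\pi$ with marginals $p$.

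Hadamard's inequality gives $\pi_t(B)\le\prod_{i\in B}\|u_i\|^2$, and so $\pi(B)\le\prod_{i\in B}p_i$. Taking the expectation of $\log(1/\pi(B))$ under $\pi$ proves the entropy bound. □

## 3 The Vertex and the Facet of a Random Flag

In this section $Q\subset\Re^d$ is a $d$-polytope with $d\ge2$, and $a_E$ is the outer unit normal of a facet $E$. A set of $d$ facets is called a *basis* if their normals are linearly independent.

**Proposition 3.1.** There are bijections $\sigma_1,\dots,\sigma_d$ of the set of flags of $Q$, each preserving the vertex of the flag, such that for every flag $g$ the facets of $\sigma_1g,\dots,\sigma_dg$ form a basis.

*Proof.* Write $g=(G_0,\dots,G_d)$ with $G_0=\{v\}$ and $G_d=Q$. For $1\le i\le d-1$, let $r_i$ replace $G_i$ by the other $i$-face between $G_{i-1}$ and $G_{i+1}$. Each $r_i$ is an involution that preserves $v$. Set
$$\sigma_j:=r_{d-1}\circ\dots\circ r_j\quad(j<d),\qquad \sigma_d:=\mathrm{id}.$$

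We claim that the facet $E_j$ of $\sigma_jg$ contains $G_{j-1}$ but not $G_j$. This is clear for $j=d$. For $j<d$, write
$$\sigma_jg=(G_0,\dots,G_{j-1},G_j',\dots,G_{d-1}',Q).$$
We have $G_j\not\subset G_j'$. Suppose that $G_j\not\subset G_i'$ for some $j\le i<d-1$. The faces $G_{i+1}$ and $G_{i+1}'$ are the two faces strictly between $G_i'$ and $G_{i+2}$, so their intersection is $G_i'$. Since $G_j\subset G_{i+1}$, it follows that $G_j\not\subset G_{i+1}'$. The claim follows by induction.

Choose $x_j\in G_j\setminus E_j$. Then $\langle a_{E_j},x_i-v\rangle$ is zero for $i<j$ and nonzero for $i=j$. Hence $a_{E_1},\dots,a_{E_d}$ are linearly independent. □

The following inequality is where convexity enters, and it fails for the subspace lattices mentioned in Section 1 when $q$ is large.

**Proposition 3.2.** Let $V$ and $A$ be the vertex and the facet of a uniformly random flag of $Q$. Then
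$$H(V\mid A)\le\Big(1-\frac2d\Big)H(V)+\kappa. \tag{3.1}$$

*Proof.* We proceed in three steps.

*Step 1: a random basis at $V$.* For a vertex $v$ and a facet $E$, put
$$p_v(E):=d\Pr(A=E\mid V=v).$$
Each $\sigma_j$ permutes the flags with vertex $v$. Therefore $p_v$ is the average, over these flags, of the indicator vectors of the bases given by Proposition 3.1.

Apply Proposition 2.2 to the facets through $v$, for each $v$. This gives a random basis $B$, consisting of facets through $V$, with $\Pr(E\in B\mid V=v)=p_v(E)$ and
$$H(B\mid V)\ge d\,\big(H(A\mid V)-\log d\big). \tag{3.2}$$
In particular, $q_E:=\Pr(E\in B)=d\Pr(A=E)$.

*Step 2: two disjoint parts of $B$ each determine $V$.* Fix $c\in\Re^d$ outside all hyperplanes spanned by facet normals. Write $c=\sum_{E\in B}\lambda_Ea_E$. No coefficient vanishes, so $B$ is the disjoint union of
$$B^+:=\{E\in B:\lambda_E>0\}\quad\text{and}\quad B^-:=\{E\in B:\lambda_E<0\}.$$
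If $x\in Q$ lies on every facet in $B^-$, then
$$\langle c,x-V\rangle=\sum_{E\in B^+}\lambda_E\langle a_E,x-V\rangle\le0 .$$
Equality forces $\langle a_E,x-V\rangle=0$ for all $E\in B$, that is, $x=V$. Thus $V$ is the unique maximizer of $\langle c,\cdot\rangle$ on $Q\cap\bigcap_{E\in B^-}E$. In the same way, $V$ is the unique minimizer on $Q\cap\bigcap_{E\in B^+}E$. These statements also hold when one of the two sets is empty.

Consequently $H(B^\pm)=H(V)+H(B^\pm\mid V)$. Since $H(B\mid V)\le H(B^+\mid V)+H(B^-\mid V)$, we obtain
$$2H(V)\le H(B^+)+H(B^-)-H(B\mid V). \tag{3.3}$$

*Step 3: the entropy of the two parts.* Let $q_E^\pm:=\Pr(E\in B^\pm)$, so that $q_E^++q_E^-=q_E$. An indicator variable with mean $q$ has entropy at most $q\log(e/q)$, which is a concave function of $q$. By subadditivity and concavity,
$$
\begin{aligned}
H(B^+)+H(B^-)&\le\sum_E\Big(q_E^+\log\frac e{q_E^+}+q_E^-\log\frac e{q_E^-}\Big)\\
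&\le\sum_Eq_E\log\frac{2e}{q_E}=d\,\big(\kappa+H(A)-\log d\big).
\end{aligned} \tag{3.4}
$$
Combining (3.2)–(3.4) gives
$$2H(V)\le d\,\big(\kappa+H(A)-H(A\mid V)\big)=d\,\big(\kappa+H(V)-H(V\mid A)\big).$$
This is (3.1). □

For even $d=2r$, the coefficient $1-2/d$ cannot be lowered. Indeed, a product of $r$ polygons with $m$ vertices each has $H(V)=r\log m$ and $H(V\mid A)=(r-1)\log m+\log2$, and $m$ is arbitrary.

## 4 Flags and Derivatives of the Projector Over $\mathcal K$

Throughout this section, $\mathcal K\subset\Re^n$ is a proper polyhedral cone, $n\ge3$, and $(F_0,\dots,F_n)$ is a uniformly random flag of $\mathcal K$.

### 4.1 The number of flags

For $0\le s<t\le n$, define
$$
\begin{aligned}
a(s,t)&:=H(F_{s+1}\mid F_s,F_t),\\
b(s,t)&:=H(F_{t-1}\mid F_s,F_t),\\
w(s,t)&:=H(F_s,F_{s+1},\dots,F_t\mid F_s,F_t),
\end{aligned}
$$
and let $w(s,s):=0$. Given $F_s$ and $F_t$, the part of the flag between them is uniformly distributed and independent of the rest. We call this the *Markov property*. Together with the chain rule, it gives
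$$w(s,t)=a(s,t)+w(s+1,t)=b(s,t)+w(s,t-1) \tag{4.1}$$
and, for every $k$,
$$\log\Phi(\mathcal K)=w(0,n)=H(F_k)+w(0,k)+w(k,n). \tag{4.2}$$

For integers $0\le j\le i$, put
$$\rho(j,i):=\begin{cases}\dfrac{j(j-1)}{i(i-1)},& j\ge2,\\[2mm] 0,& j\le1.\end{cases}$$

**Proposition 4.1.** Let $0\le j\le i$. Whenever the indices lie between $0$ and $n$,
$$
\begin{aligned}
a(s,s+j+1)&\le\rho(j,i)\,a(s,s+i+1)+\kappa j,\\
b(t-j-1,t)&\le\rho(j,i)\,b(t-i-1,t)+\kappa j.
\end{aligned}
$$

*Proof.* Put $h_l:=a(s,s+l+1)$. Since $h_0=0$ and $h_1=\log2\le\kappa$, we may assume that $j\ge2$.

Condition on $F_s$ and $F_{s+l+1}$. Then $F_{s+1}$ and $F_{s+l}$ are the vertex and the facet of a uniformly random flag of an $l$-polytope. Apply Proposition 3.2, average over the conditioning, and use the Markov property. This gives
$$h_{l-1}\le\Big(1-\frac2l\Big)h_l+\kappa .$$
For $l\ge3$, this inequality reads
$$\frac{h_{l-1}}{(l-1)(l-2)}\le\frac{h_l}{l(l-1)}+\frac{\kappa}{(l-1)(l-2)}.$$
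Sum over $l=j+1,\dots,i$. Since $\sum_{l>j}\frac1{(l-1)(l-2)}=\frac1{j-1}$, the first assertion follows. The second is the first applied to $\mathcal K^\circ$. □

For an integer $1\le k\le n/2$, define
$$\theta_{n,k}:=\begin{cases}1-\rho(n-k-1,n-1)=\dfrac{k(2n-k-3)}{(n-1)(n-2)},& k<n/2,\\[3mm] \dfrac34,& k=n/2.\end{cases}$$

**Theorem 4.2.** Let $\mathcal K\subset\Re^n$ be a proper polyhedral cone, $n\ge3$, and let $1\le k\le n/2$. Put $L:=\binom k2+\binom{n-k}2$. Then
$$H(F_k)\ge\theta_{n,k}\log\Phi(\mathcal K)-\kappa L. \tag{4.3}$$
Consequently,
$$\Phi(\mathcal K)^{\theta_{n,k}}\le(2e)^{L}\min\{f_k(\mathcal K),f_{n-k}(\mathcal K)\}, \tag{4.4}$$
and in particular
$$\Phi(\mathcal K)\le(2e)^{n^2/3}\,f_{\lfloor n/2\rfloor}(\mathcal K)^{4/3}. \tag{4.5}$$

*Proof.* We reveal the flag from both ends towards $F_k$. Consider the intervals $(k-x,k+y)$, starting from $(x,y)=(k,n-k)$. If $y>x$, decrease $y$ by one. If $y=x\ge1$, decrease $x$ by one. Stop at $(0,0)$.

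Each value $x\in\{1,\dots,k\}$ is decreased exactly once, at the point $(x,x)$. Each value $y\in\{1,\dots,n-k\}$ is decreased exactly once, at the point $(x_y,y)$, where $x_y:=\min\{k,y-1\}$. Applying (4.1) at every step, we get
$$w(0,n)=\sum_{x=1}^ka(k-x,k+x)+\sum_{y=1}^{n-k}b(k-x_y,k+y). \tag{4.6}$$
Formula (4.1) also gives
$$w(0,k)+w(k,n)=\sum_{x=1}^ka(k-x,k)+\sum_{y=1}^{n-k}b(k,k+y). \tag{4.7}$$
Proposition 4.1 compares these two sums term by term:
$$
\begin{aligned}
a(k-x,k)&\le\rho(x-1,2x-1)\,a(k-x,k+x)+\kappa(x-1),\\
b(k,k+y)&\le\rho(y-1,x_y+y-1)\,b(k-x_y,k+y)+\kappa(y-1).
\end{aligned} \tag{4.8}
$$

We claim that every coefficient $\rho$ in (4.8) is at most $1-\theta_{n,k}$. For $j\ge1$, the number
$$\rho(j,2j)=\frac{j-1}{2(2j-1)}$$
increases with $j$ and is less than $1/4$. Also $\rho(j,2j+1)\le\rho(j,2j)$. Hence all coefficients in the first line of (4.8), and those with $y\le k$ in the second line, are at most $\rho(k,2k)<1/4$. We distinguish two cases.

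Case 1: $k=n/2$. There are no other coefficients, and $1-\theta_{n,k}=1/4$.

Case 2: $k<n/2$. The remaining coefficients are $\rho(j,j+k)$ with $k\le j\le n-k-1$. They increase with $j$, from $\rho(k,2k)$ to $\rho(n-k-1,n-1)=1-\theta_{n,k}$.

This proves the claim. All terms in (4.6) are nonnegative, so summing (4.8) yields
$$w(0,k)+w(k,n)\le(1-\theta_{n,k})\,w(0,n)+\kappa L.$$
By (4.2), this is (4.3).

Since $H(F_k)\le\log f_k(\mathcal K)$, applying (4.3) to $\mathcal K$ and to $\mathcal K^\circ$ gives (4.4).

Finally, let $k=\lfloor n/2\rfloor$. Then $L\le n^2/4$. Moreover, $\theta_{n,k}=3/4$ if $n=2k$, and $\theta_{n,k}=(3k-1)/(4k-2)>3/4$ if $n=2k+1$. Thus (4.4) implies (4.5). □

Applying (4.5) to the cone over a $d$-polytope, with $n=d+1$, proves (1.1). Since every face lies in a flag, (1.1) also shows that in fixed dimension every face number is $O(f_{\lfloor (d-1)/2\rfloor}^{4/3})$. At the other end of the range, $\theta_{n,1}=2/d$, so (4.4) bounds the number of flags of a $d$-polytope by $O(f_0^{d/2})$.

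**Remark 4.3.** For odd $n=2r+1$ and every $k\le r$, the coefficient $\theta_{n,k}$ in (4.3) is optimal. Let $\mathcal K$ be the cone over the free sum of $r$ polygons with $m$ vertices each. A flag consists of one edge from each polygon, together with an ordering of the $2r$ endpoints. The face $F_k$ is spanned by the first $k$ endpoints.

A given polygon contributes a vertex to $F_k$ with probability $1-\binom{2r-k}2\big/\binom{2r}2=\theta_{n,k}$. Given how many vertices each polygon contributes, every contributing polygon offers $m$ equally likely choices, independently. Hence, as $m\to\infty$,
$$\log\Phi(\mathcal K)=r\log m+O(1),\qquad H(F_k)=\theta_{n,k}\,r\log m+O(1).$$
This proves optimality for (4.3) only, not for (4.5).

### 4.2 The directional derivatives and the subdifferentials

For $z\in\Re^n$, let $x:=\Pi_{\mathcal K}(z)$ and $y:=z-x$. Let $F(z)$ be the smallest face of $\mathcal K$ containing $x$, and let $G(z):=\mathcal K\cap y^\perp$. The following description is a standard consequence of Robinson's normal manifold [13]. It is the general form of the case distinctions in [11, Section 4].

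**Proposition 4.4.** For every $z\in\Re^n$,
$$
\begin{aligned}
\Pi_{\mathcal K}'(z;\cdot)&=\Pi_{G(z)+\operatorname{span}F(z)},\\
\partial_B\Pi_{\mathcal K}(z)&=\{P_E:\ E\text{ a face of }\mathcal K,\ F(z)\subseteq E\subseteq G(z)\}.
\end{aligned}
$$
Every pair of faces $F\subseteq G$ occurs as $(F(z),G(z))$ for some $z$.

*Proof.* We have $T_{\mathcal K}(x)=\mathcal K+\operatorname{span}F(z)$ and $F(z)\subset y^\perp$. The first formula therefore follows from Proposition 2.1.

For a face $E$, put $C_E:=E+(\mathcal K^\circ\cap E^\perp)$. These finitely many closed convex cones are full-dimensional. By Moreau's decomposition they cover $\Re^n$, we have $\Pi_{\mathcal K}=P_E$ on $C_E$, and $z\in C_E$ exactly when $F(z)\subseteq E\subseteq G(z)$.

If $z\in C_E$, approaching $z$ from the interior of $C_E$ shows that $P_E\in\partial_B\Pi_{\mathcal K}(z)$. Conversely, every point close enough to $z$ lies in some $C_E$ that contains $z$. If $\Pi_{\mathcal K}$ is differentiable at that point, its Jacobian is $P_E$, because $C_E$ is convex and full-dimensional. This proves the second formula.

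Given $F\subseteq G$, choose $x$ in the relative interior of $F$ and $y$ in the relative interior of $\mathcal K^\circ\cap G^\perp$. Then $z=x+y$ has $F(z)=F$ and $G(z)=G$. □

In particular, $\partial_B\Pi_{\mathcal K}(0)$ consists of all linear pieces of $\Pi_{\mathcal K}$, one for each face.

**Theorem 4.5.** Let $\mathcal K\subset\Re^n$ be a proper polyhedral cone, $n\ge3$, and let $M$ be the number of matrices of rank $\lfloor n/2\rfloor$ in $\partial_B\Pi_{\mathcal K}(0)$. As $z$ ranges over $\Re^n$, the three objects
$$\Pi_{\mathcal K}'(z;\cdot),\qquad\partial_B\Pi_{\mathcal K}(z),\qquad\partial\Pi_{\mathcal K}(z)$$
take the same number $D$ of distinct values. If $\Sigma$ is the sum of the cardinalities of the distinct B-subdifferentials, then
$$D\le \Sigma\le\binom{n+3}{3}(2e)^{n^2/3}M^{4/3}.$$

*Proof.* By Proposition 4.4, each of the three objects is determined by the pair $(F,G)=(F(z),G(z))$. Each of them also determines the pair.

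- The range of $\Pi_{\mathcal K}'(z;\cdot)$ is $G+\operatorname{span}F$. Its lineality space is $\operatorname{span}F$, and its linear hull is $\operatorname{span}G$.
- In the positive semidefinite order, both subdifferentials have least element $P_F$ and greatest element $P_G$.

Hence $D$ is the number of pairs of faces $F\subseteq G$, and $\Sigma$ is the number of triples $F\subseteq E\subseteq G$.

A triple is determined by a flag containing it and by its three dimensions, for which there are $\binom{n+3}3$ choices. Since $M=f_{\lfloor n/2\rfloor}(\mathcal K)$, the result follows from (4.5). □

## 5 Conclusions

In every fixed dimension, the number of flags of a polytope is at most a constant times the $4/3$ power of its number of middle-dimensional faces. The same order of magnitude bounds the complete list of directional derivatives and subdifferentials of the projector over a proper polyhedral cone, and in particular over the epigraph of any polyhedral norm.

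Two limitations should be kept in mind. First, our constant is $\exp(O(n^2))$. The bound is therefore aimed at cones with many faces in a given dimension. It adds nothing to the explicit formulas for the weighted $\ell_1$ and $\ell_\infty$ epigraphs, and it gives no new estimate for the $3^d$ conjecture. Second, Bárány's linear bound is not proved. By Remark 4.3, the entropy of the middle face of a uniformly random flag cannot give a dimension-independent exponent below $4/3$, so further progress along these lines would need a different distribution on faces.
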